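\documentclass[aps,prl,onecolumn,nofootinbib,longbibliography]{revtex4-2}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{physics}
\usepackage[bookmarks=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Ml}{M_{\mathrm{loc}}}

\begin{document}

\title{When do symmetric states need entangled measurements?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimal measurement of an expectation value in a symmetric state is usually entangled. We determine, up to a polynomial, how many samples this entanglement can save over the best local strategy, for every group of spatial symmetries of $n$ particles of fixed dimension. The answer is governed by $Z=\prod_B(1+|B|)$, where $B$ runs over the classes of freely exchangeable particles. A simple nonadaptive local protocol has overhead polynomial in $Z$, and every separable strategy has worst-case overhead at least a fixed power of $Z$. Without exchangeable particles the advantage of entanglement is therefore exponential, however large the group and however few parameters it leaves. For full permutation symmetry of $d$-level particles we find the exact exponent: the advantage is $n^{d^2-1-o(1)}$, which is cubic for qubits.
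\end{abstract}

\maketitle

Many-body states prepared in the laboratory often have known symmetries, and this knowledge can reduce the number of samples needed to learn their properties. Zhang and Tong \cite{ZT} identified the best way to use it. To estimate the mean of an observable, one should measure its group average, which saturates the quantum Cram\'er-Rao bound (see also Ref.~\cite{Tsang}). This measurement is typically entangled, and they suggested that its performance is out of reach of local measurements. The exponential savings in their examples, however, are computed against a direct measurement of the original observable. A local strategy can also exploit the symmetry. To decide whether a quantum computer is needed, one has to compare with the \emph{best} local strategy.

Only isolated cases of this comparison are understood. Quantum data hiding gives exponential gaps in the absence of symmetry \cite{TDL,MWW,LW}. Hiding with multipartite Werner states has been analyzed when the local dimension is large compared with the number of particles \cite{EW,Harrow,ABL}. For permutation-invariant qubits, a constant gap between local and joint measurements is known \cite{Bagan}. Local tomography and shadow protocols exist for these states \cite{Toth,SL}, and polynomial variance bounds for all observables have been proved for protocols that use the Schur transform \cite{SL,West}. Tomography of symmetric states with collective measurements is treated in Ref.~\cite{Yoshida}. To our knowledge, there has been no criterion that tells which symmetries make local measurements efficient. Even for permutation-invariant qubits, the growth of the advantage with $n$ was unknown.

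Here we give such a criterion for all spatial symmetries, that is, for all groups that permute the particles. Only one feature of the group matters, namely which particles can be exchanged while all the others stay in place. We also find the exact exponent of the advantage for permutation-invariant states.

We first fix the setting. Consider $n\geq2$ sites of dimension $d\geq2$ and a subgroup $G$ of the symmetric group $S_n$, acting by the site permutations $P_g$. An operator is \emph{symmetric} if it commutes with every $P_g$. Given an observable $X$ with $\norm{X}\leq1$ and copies of an unknown symmetric state $\rho$, we want to estimate $\overline X=\tr(X\rho)$ with mean squared error at most $\epsilon$. The strategy of Ref.~\cite{ZT} measures
\begin{equation}
\mathcal T(X)=|G|^{-1}\sum_{g\in G}P_gXP_g^\dagger
\end{equation}
and needs at most $\lceil1/\epsilon\rceil$ copies.

A measurement on $M$ copies is \emph{separable} if each of its effects is a nonnegative combination of projectors onto product vectors of the $nM$ particles. This includes every adaptive sequence of single-particle measurements. Let $\Ml(G,\epsilon)$ be the smallest $M$ such that, for each $X$, some separable measurement and some estimator reach error $\epsilon$ on all symmetric states. Both may depend on $X$, and the estimator may be biased. The product $\epsilon\Ml$ is thus the worst-case overhead of measuring locally.

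The \emph{exchange classes} of $G$ are the orbits of the subgroup generated by the three-cycles in $G$. A site moved by no three-cycle forms a class by itself. On each class $B$, the group $G$ contains the group $\Alt(B)$ of all even permutations of $B$ that fix the other sites \cite{DM}. Define
\begin{equation}
Z(G)=\prod_{\text{classes }B}(1+|B|).
\end{equation}
This number lies between $n+1$ and $2^n$. Our main result shows that it controls the overhead.

\begin{theorem}\label{thm1}
There is an absolute constant $\gamma>0$ such that, for all $n,d\geq2$, all $G\leq S_n$ and all $0<\epsilon\leq2^{-8}$,
\begin{equation}
2^{-12}\,\frac{Z(G)^{\gamma}}{\epsilon}\leq\Ml(G,\epsilon)\leq\left\lceil\frac{Z(G)^{d^2}}{\epsilon}\right\rceil .
\end{equation}
The upper bound is attained by nonadaptive single-site measurements that do not depend on $X$.
\end{theorem}

For fixed $d$, local measurements are therefore efficient for all observables exactly when $Z(G)$ is polynomial in $n$. If all sites are equivalent under $G$, the classes have a common size $k$ and $Z=(1+k)^{n/k}$. The overhead is then polynomial if the number of classes is bounded, exponential if their size is bounded, and intermediate otherwise.

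We now prove the upper bound, using the inversion formula of group-theoretical tomography \cite{Cassinelli}. Keep the classes with more than $d^2$ sites, split the others into single sites, and call the resulting sets parts. The state $\rho$ is invariant under \emph{all} permutations of each part $B$. Indeed, if $t$ is a transposition in $B$, then $\rho-P_t\rho P_t$ is totally antisymmetric in $|B|>d^2$ tensor factors of dimension $d^2$, so it vanishes. Let $Y$ be the average of $\mathcal T(X)$ over the permutations within parts. Then $\overline Y=\overline X$ and $\norm{Y}\leq\norm{\mathcal T(X)}$.

Choose an independent Haar-random $U_B\in\mathrm U(d)$ for each part, and put $\pi(U)=\bigotimes_BU_B^{\otimes|B|}$. By Schur-Weyl duality, $\pi(U)\cong\bigoplus_\alpha\pi_\alpha(U)\otimes\openone$ and $Y\cong\bigoplus_\alpha Y_\alpha\otimes\openone$, where the $\pi_\alpha$ are inequivalent irreducible representations. Their dimensions $n_\alpha$ satisfy
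\begin{equation}\label{D}
D:=\sum_\alpha n_\alpha^2=\prod_{\text{parts }B}\binom{|B|+d^2-1}{d^2-1}.
\end{equation}
Set $y(U)=\sum_\alpha n_\alpha\tr[Y_\alpha\pi_\alpha(U)^\dagger]$. Schur orthogonality gives $\int y(U)\pi(U)\,\dd U=Y$ and $\int|y|^2\dd U=\sum_\alpha n_\alpha\tr Y_\alpha^2$. Measure every site of $B$ in an eigenbasis of $U_B$, and let $z$ be the product of the $n$ observed eigenvalues. Then $|z|=1$, and the mean of $z$ given $U$ is $\tr[\rho\,\pi(U)]$. Hence $\mathrm{Re}[y(U)z]$ is an unbiased estimate of $\overline X$, with
\begin{equation}\label{var}
\text{variance}\leq D\,\norm{\mathcal T(X)}^2 .
\end{equation}
A class of size $b>d^2$ contributes at most $(1+b)^{d^2-1}$ to $D$. A smaller one contributes $d^{2b}\leq(1+d^2)^b\leq(1+b)^{d^2}$. Thus $D\leq Z^{d^2}$, and averaging over copies proves the upper bound.

The lower bound is the substance of Theorem~\ref{thm1}. Call $(\Delta,\omega)$ a \emph{hiding pair} for $G$ if $\Delta$ is a symmetric operator, not necessarily Hermitian, $\omega$ is a symmetric state, and
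\begin{equation}\label{pair}
|\bra\phi\Delta\ket\phi|\leq\bra\phi\omega\ket\phi\qquad\text{for all product vectors }\phi .
\end{equation}
Let $h(G)$ be the largest trace norm $\norm{\Delta}_1$ of such a pair. A Fisher information argument gives
\begin{equation}\label{Mh}
\Ml(G,\epsilon)\geq2^{-12}\,h(G)^2/\epsilon ,
\end{equation}
so the task is to construct good hiding pairs for an arbitrary group. Using the structure theory of permutation groups, we cut the system into pieces of three kinds: pieces on which the group is small, rectangular arrays in which it moves whole rows and columns, and sets on which we impose full permutation symmetry. The first two kinds hide exponentially well. The complete argument is in the Supplemental Material.

The third kind requires a different construction, which turns out to have the optimal exponent.

\begin{theorem}\label{thm2}
Fix $d\geq2$ and $\eta>0$. If all exchange classes of $G$ are sufficiently large in terms of $d$ and $\eta$, then for $0<\epsilon\leq2^{-8}$,
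\begin{equation}
\frac{Z(G)^{d^2-1-\eta}}{\epsilon}\leq\Ml(G,\epsilon)\leq\left\lceil\frac{Z(G)^{d^2-1}}{\epsilon}\right\rceil .
\end{equation}
In particular, $\Ml(S_n,\epsilon)=n^{d^2-1-o(1)}/\epsilon$.
\end{theorem}

A permutation-invariant state has of order $n^{d^2-1}$ parameters. Theorem~\ref{thm2} says that a \emph{single} observable, known in advance, can cost a local observer about as many copies as there are parameters. It also shows that measuring all sites in one common random basis, as in Refs.~\cite{Toth,SL}, already has the optimal worst-case exponent. Adaptivity and individual addressing cannot improve it.

To prove the lower bound, we build an operator that a product vector detects only if it points along one particular basis, to an angular precision of about $1/n$. We then add one copy of this operator, with a random sign, for each of $n^{d^2-d}$ bases. Any outcome of a separable measurement detects only $n^{o(1)}$ of the terms, while an entangled measurement can respond to all of them.

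\textit{Application 1: translational symmetries.} For any group $G$, Eq.~(\ref{Mh}) and Lemma~\ref{elem} below give the explicit bound
\begin{equation}
\Ml(G,\epsilon)\geq\frac{2^{-12}(3/2)^{n-1}}{|G|^2\,\epsilon}.
\end{equation}
This is exponential for the translation group or space group of any crystal. On a ring with an even number of qubits, the translation by half the ring is a hard observable. It is a product of swaps, so one layer of Bell measurements suffices for it, whereas separable measurements need $\Omega((3/2)^n/\epsilon)$ copies. This special case is a variant of the hiding scheme of Ref.~\cite{TDL}. The same bound holds if we enlarge $G$ to permute the antipodal pairs freely, although the states then have only polynomially many parameters. The number of parameters therefore does not decide whether local measurements are efficient.

The translations treated in Ref.~\cite{ZT} shift the $2^n$ basis labels and are not permutations of sites. For them entanglement brings no advantage, because the optimal Fourier measurement can be performed adaptively, one qubit at a time \cite{GN}.

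\textit{Application 2: permutational symmetries.} For qubits, Theorem~\ref{thm2} fixes the overhead at $n^{3-o(1)}$. This is compatible with the exponential saving found in Ref.~\cite{ZT} for Pauli observables, because local measurements obtain that saving too. Let $n>4$, and let $X$ be a Pauli string in which the four matrices $\sigma_0,\dots,\sigma_3$ occur as equally often as possible. Its number of distinct rearrangements is $L\geq4^n/(n+1)^3$. The operator $L\,\mathcal T(X)$ is a coefficient of the polynomial $(\sum_jz_j\sigma_j)^{\otimes n}$, whose norm is at most $8^{n/2}$ when all $|z_j|=1$. Hence $\norm{\mathcal T(X)}\leq(n+1)^32^{-n/2}$, and by Eq.~(\ref{var}) the local estimate has variance at most
\begin{equation}
(n+1)^9\,2^{-n}
\end{equation}
on every permutation-invariant state. Up to a polynomial factor, this is the optimal variance computed in Ref.~\cite{ZT} for the Greenberger-Horne-Zeilinger state. The exponential part of the saving is thus due to the symmetry alone.

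We note the scope of these results. They concern the hardest observable, and particular observables can be much cheaper. We have not optimized $\gamma$ or removed the factor $n^{o(1)}$ in Theorem~\ref{thm2}. The proof of Theorem~\ref{thm1} uses a published bound on primitive groups \cite{Maroti} that rests on the classification of finite simple groups.

In conclusion, free exchange of particles is the only spatial symmetry that lets local measurements compete with entangled ones on all observables. When it is absent, the advantage of the entangled strategy is exponential. When it is complete, the advantage has exponent exactly $d^2-1$. The question of which symmetries permit exponential quantum advantage has also been studied in query complexity \cite{BenDavid}, where the answer is different. Natural next steps are to include internal symmetries and to allow each site a quantum memory across copies.

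\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
\Large\textbf{Supplemental Material}
\end{center}

\section{I. From hiding pairs to sample complexity}

\begin{lemma}\label{fisher}
Equation~(\ref{Mh}) holds for $0<\epsilon\leq2^{-8}$.
\end{lemma}

\begin{proof}
Suppose that $\rho_t=\rho_0+t\dot\rho$ is a symmetric state for $|t|\leq1/2$, that $\tr(X\dot\rho)\geq1/4$, and that
\begin{equation}\label{score}
|\bra\phi\dot\rho\ket\phi|\leq\beta\bra\phi\rho_t\ket\phi
\end{equation}
for these $t$ and all product vectors $\phi$. Take a separable strategy on $M$ copies with error $\epsilon$, and refine its effects to multiples of product projectors. The probability of an outcome is then a constant times $\prod_{k=1}^M\bra{\phi_k}\rho_t\ket{\phi_k}$. Its logarithmic derivative is $\sum_ku_k$, where $u_k=\bra{\phi_k}\dot\rho\ket{\phi_k}/\bra{\phi_k}\rho_t\ket{\phi_k}$ and $|u_k|\leq\beta$. As in Ref.~\cite{GM}, completeness of the measurement gives $\mathbb E\,u_ku_l=(\tr\dot\rho)^2=0$ for $k\neq l$. Outcomes of probability zero do not contribute, by Eq.~(\ref{score}). The Fisher information is therefore at most $M\beta^2$.

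Let $e(t)$ be the mean of the estimator. Cauchy-Schwarz gives $|e'(t)|\leq\beta\sqrt{M\epsilon}$. The bias is at most $\sqrt\epsilon$, so $e(\frac12)-e(-\frac12)\geq\frac14-2\sqrt\epsilon\geq\frac18$. Thus
\begin{equation}\label{beta}
M\geq1/(64\beta^2\epsilon).
\end{equation}

If $h(G)<4$, use two levels of each site and take $X=\sigma_z^{\otimes n}$, $\rho_t=(\openone+tX)/2^n$ and $\beta=2$. Then Eq.~(\ref{beta}) implies Eq.~(\ref{Mh}).

If $h(G)\geq4$, take an optimal pair and replace $\Delta$ by $(\Delta+\Delta^\dagger)/2$ or $(\Delta-\Delta^\dagger)/2i$. This gives a hiding pair with Hermitian $\Delta$ and $R:=\norm{\Delta}_1\geq h(G)/2\geq2$. Summing Eq.~(\ref{pair}) over a product basis shows that $|\tr\Delta|\leq1$. Put
\begin{equation}
\rho_t=\frac12\Bigl(1-\frac{t\tr\Delta}{R}\Bigr)\omega+\frac{|\Delta|+t\Delta}{2R},\qquad X=\operatorname{sgn}\Delta .
\end{equation}
These are symmetric states with $\rho_t\geq\omega/4$. Moreover, $\tr(X\dot\rho)\geq(R-1)/(2R)\geq1/4$ and $|\bra\phi\dot\rho\ket\phi|\leq\bra\phi\omega\ket\phi/R$. So Eq.~(\ref{beta}) applies with $\beta=4/R\leq8/h(G)$.
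\end{proof}

\section{II. Elementary hiding pairs}

For a set $B$ of sites, $G^B$ denotes the permutation group induced on $B$ by the elements of $G$ that map $B$ to itself. The quantity $h$ cannot decrease when $G$ is replaced by a subgroup. It also cannot decrease when $d$ grows, because projecting every site onto a subspace preserves product vectors.

\begin{lemma}\label{elem}
Let $G\leq S_n$.

(a) If $G$ permutes a family $\mathcal F$ of disjoint sets of sites, then $h(G)\geq\prod_{B\in\mathcal F}h(G^B)$.

(b) If $n\geq2$, then $h(G)\geq3/2$.

(c) If $\mu$ is a set of $s$ disjoint pairs of sites and has $L$ distinct images under $G$, then $h(G)\geq(3/2)^s/L$.
\end{lemma}

\begin{proof}
(a) Choose an optimal pair for one set in each orbit of $\mathcal F$, and transport it to the other sets by $G$. The result does not depend on the transporting element, since the pair is $G^B$-invariant. On the remaining sites take both operators to be the maximally mixed state. The tensor product is a hiding pair for $G$.

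(b) For qubits, take $\omega=\openone/2^n$ and
\begin{equation}
\Delta=\tfrac12\bigl(\ket{0\cdots0}\bra{1\cdots1}+\ket{1\cdots1}\bra{0\cdots0}\bigr)+\sigma_z^{\otimes n}/2^n .
\end{equation}
If $\phi$ has polar angles $\vartheta_i$, then $2^n|\bra\phi\Delta\ket\phi|\leq\prod_i|\sin\vartheta_i|+\prod_i|\cos\vartheta_i|\leq1$. Also $\norm{\Delta}_1\geq1+(2^n-2)/2^n\geq3/2$.

(c) Again use qubits and $\omega=\openone/2^n$. Let $\Gamma_{ij}=\sigma_x^i\sigma_x^j+\sigma_y^i\sigma_y^j+\sigma_z^i\sigma_z^j$ and $\Delta_\mu=2^{-n}\prod_{\{i,j\}\in\mu}\Gamma_{ij}$. The mean of $\Gamma_{ij}$ in a product state is an inner product of Bloch vectors, so $(\mathcal T(\Delta_\mu),\omega)$ is a hiding pair. The product of swaps $F=\prod_{\{i,j\}\in\mu}(\openone+\Gamma_{ij})/2$ is unitary. Both $F$ and every $\Delta_{g\mu}$ have nonnegative coefficients in the Pauli basis, so $\tr(F\Delta_{g\mu})\geq0$. Therefore
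\begin{equation}
\norm{\mathcal T(\Delta_\mu)}_1\geq\tr[F\,\mathcal T(\Delta_\mu)]\geq\tr(F\Delta_\mu)/L=(3/2)^s/L .
\end{equation}
\end{proof}

\section{III. Hiding under full permutation symmetry}

\begin{proposition}\label{sym}
For fixed $d\geq2$, $h(S_n)\geq n^{(d^2-1)/2-o(1)}$.
\end{proposition}

Fix $0<\eta<1/10$, put $w=n^\eta$ and $q=d^2-d$, and let $n$ be large. In this section, positive constants $c,C$ depend only on $d$, and $C_j$ depends only on $d$ and $j$. They may change from line to line. We will show that $h(S_n)\geq w^{-C}n^{(d^2-1)/2}$, which suffices because $\eta$ is arbitrary.

Let $\mathcal V$ be the $q$-dimensional real space of Hermitian $d\times d$ matrices with zero diagonal. Fix a smooth probability density $\nu$ on $\mathcal V$, compactly supported in the nonempty open set of matrices with simple spectrum and norm less than $1$. Fix a smooth probability density $\chi$ on $\mathbb R^d$, compactly supported in $\{0<\theta_1<\dots<\theta_d<1/(10d)\}$. With $U_\theta=\operatorname{diag}(e^{i\theta_1},\dots,e^{i\theta_d})$, define
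\begin{equation}\label{Xi}
A=(\openone+V/w^2)\,U_\theta,\qquad
\Xi=d^{-n}\iint e^{-i(n/d)\sum_x\theta_x}A^{\otimes n}\,\chi(\theta)\nu(V)\,\dd\theta\,\dd V .
\end{equation}
The operator $\Xi$ is permutation invariant. Since $(\openone+V/w^2)/d$ is a state, $\norm{\Xi}_1\leq1$.

\subsection{Product vectors that detect $\Xi$}

Let $\phi=\bigotimes_i\phi_i$ be a product of unit vectors. Let $x_i$ be the index of a largest component of $\phi_i$, and choose phases so that
\begin{equation}
\ket{\phi_i}=\sqrt{1-\delta_i}\,\ket{x_i}+\ket{\xi_i},\qquad\braket{x_i}{\xi_i}=0,\qquad\norm{\xi_i}^2=\delta_i\leq1-1/d .
\end{equation}
Put $\tau=\sum_i\delta_i$ and $N_x=|\{i:x_i=x\}|$. Write $S=\sum_i\ket{\xi_i}\bra{x_i}=S_1+iS_2$ with $S_1,S_2\in\mathcal V$. We call $\phi$ \emph{aligned} if, for some choice of the $x_i$,
\begin{equation}\label{aligned}
\tau\leq w,\qquad\norm{S_1}\leq w^2,\qquad\norm{S_2}\leq w^3,\qquad\max_x|N_x-n/d|\leq w^2 .
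\end{equation}
We will also use
\begin{equation}\label{mom}
m:=\sum_i\bigl(\ket{\phi_i}\bra{\phi_i}-\openone/d\bigr)=\operatorname{diag}(N_x-n/d)+2S_1+O(\tau).
\end{equation}
For a $d\times d$ matrix $E$, write $P(E)=\prod_i\bra{\phi_i}E\ket{\phi_i}$. Let $P_*\geq1$ be the maximum of $P(d\varrho)$ over single-site states $\varrho$.

\begin{lemma}\label{detect}
If $\phi$ is aligned, then $d^n|\bra\phi\Xi\ket\phi|\leq C$. Otherwise $d^n|\bra\phi\Xi\ket\phi|\leq C_jw^{-j}P_*$ for every $j\geq1$.
\end{lemma}

\begin{proof}
We take the four conditions in Eq.~(\ref{aligned}) in order. At each step we assume the earlier ones.

\emph{First condition.} Write $R=\openone+V/w^2$ and $U=U_\theta$. The eigenvalues of $U$ are uniformly separated, so the Gram determinant of $\phi_i$ and $U\phi_i$ is
\begin{equation}
1-|\bra{\phi_i}U\ket{\phi_i}|^2\geq c\Bigl(1-\sum_x|\braket{x}{\phi_i}|^4\Bigr)\geq c\delta_i .
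\end{equation}
Since $\frac12\leq R\leq\frac32$, their Gram determinant in the inner product defined by $R$ is also at least $c\delta_i$. Hence $|\bra{\phi_i}RU\ket{\phi_i}|^2\leq(1-c\delta_i)\bra{\phi_i}R\ket{\phi_i}\bra{\phi_i}U^\dagger RU\ket{\phi_i}$, and
\begin{equation}\label{CS}
|P(A)|\leq e^{-c\tau}\sqrt{P(R)P(U^\dagger RU)}\leq e^{-c\tau}P_* .
\end{equation}
This settles the case $\tau>w$.

\emph{Second condition.} Allow $\theta$ and a zero-diagonal matrix $E$ to be complex, with $|\theta_x|\leq1/5$ and $\norm{E}\leq1/5$. Then $\norm{(\openone+E)U_\theta-\openone}<1/2$, and Taylor expansion in $\xi_i$ gives, uniformly,
\begin{equation}
\ln\bra{\phi_i}(\openone+E)U_\theta\ket{\phi_i}=i\theta_{x_i}+\bra{\xi_i}E\ket{x_i}+e^{-i\theta_{x_i}}\bra{x_i}EU_\theta\ket{\xi_i}+O(\delta_i).
\end{equation}
Summing over sites,
\begin{equation}\label{expand}
P\bigl((\openone+E)U_\theta\bigr)=\exp\Bigl\{i\theta\cdot N+\tr\bigl[E(S^\dagger+U_\theta SU_\theta^{-1})\bigr]+r(\theta,E)\Bigr\},
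\end{equation}
where $r$ is holomorphic and $|r|\leq C\tau\leq Cw$. Suppose that $\norm{S_1}>w^2$. The choice $\theta=0$, $E=S_1/(5\norm{S_1})$ shows that $P_*\geq\exp(\frac25\norm{S_1}-Cw)$. On the domain of integration, $|P(A)|\leq\exp(C\norm{S_1}/w^2+Cw)$. Thus $|P(A)|\leq e^{-w}P_*$, which settles this case.

\emph{Third condition.} Since $V$ has zero diagonal, Eq.~(\ref{mom}) gives $P(R)\leq\exp[\tr(Vm)/w^2]\leq C$, and likewise for $U^\dagger RU$. By Eq.~(\ref{CS}), $|P(A)|\leq C$. This proves the assertion for aligned vectors. By Eq.~(\ref{expand}), $d^n\bra\phi\Xi\ket\phi=\iint e^{i\Phi}b\,\chi\nu$, where
\begin{align}
\Phi&=\sum_x\theta_x(N_x-n/d)+w^{-2}\tr\bigl[V(US_2U^\dagger-S_2)\bigr],\\
b&=\exp\bigl\{w^{-2}\tr\bigl[V(US_1U^\dagger+S_1)\bigr]+r(\theta,V/w^2)\bigr\}.
\end{align}
The phase $\Phi$ is real and $|b|=|P(A)|\leq C$. Cauchy's estimates for $r$ show that derivatives of $b$ of order $j$ in $V$ are at most $C_j$, and those of order $j$ in $\theta$ are at most $C_jw^j$. The $(x,y)$ entry of $US_2U^\dagger-S_2$ is $(e^{i(\theta_x-\theta_y)}-1)(S_2)_{xy}$. If $\norm{S_2}>w^3$, then $\Phi$ is therefore an affine function of $V$ with gradient of length at least $cw$. Integrating by parts $j$ times along the gradient bounds the integral by $C_jw^{-j}$.

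\emph{Fourth condition.} The second term of $\Phi$ now has $\theta$-derivatives of size $O(w)$. We absorb it into $b$, which preserves the bounds $C_jw^j$. If $|N_x-n/d|>w^2$, then $j$ integrations by parts in $\theta_x$ give $C_jw^j/w^{2j}$.
\end{proof}

Let $\mathcal N\subset\mathrm U(d)$ be the group of permutation matrices with arbitrary phases. It has codimension $q$. Applying an element of $\mathcal N$ to all sites conjugates $S$ and preserves alignment.

\begin{lemma}\label{rigid}
If $\phi$ and $(W^\dagger)^{\otimes n}\phi$ are both aligned, then $W$ is within distance $Cw^3/n$ of $\mathcal N$.
\end{lemma}

\begin{proof}
Use primes for the second vector. We have $N_x\geq n/(2d)$ and $\tau+\tau'\leq2w$. So for each $x$ there is a site with $x_i=x$ and $\delta_i+\delta_i'\leq4dw/n$. Thus $W^\dagger\ket x$ is within $C\sqrt{w/n}$ of a basis vector, up to a phase. After multiplying $W$ on the right by an element of $\mathcal N$, we may assume that $W=e^{iK}$ with $K\in\mathcal V$ and $\norm{K}\leq C\sqrt{w/n}$.

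If $\delta_i<1/4$, then $x_i'=x_i$, and expansion to first order gives
\begin{equation}
\ket{\xi_i'}\bra{x_i'}=\ket{\xi_i}\bra{x_i}-iK\ket{x_i}\bra{x_i}+O(\delta_i+\norm{K}^2).
\end{equation}
For $\delta_i\geq1/4$ this formula holds trivially. Summing, $S'=S-iK\operatorname{diag}(N_x)+O(w)$. Since $\norm{S},\norm{S'}\leq2w^3$, we obtain $\norm{K}\leq Cw^3/n$.
\end{proof}

\subsection{The dominating states}

Let $\omega_1$ be the marginal on $(\mathbb C^d)^{\otimes n}$ of the maximally mixed state on the symmetric subspace of $(\mathbb C^d\otimes\mathbb C^d)^{\otimes n}$. Purifying $\varrho$ shows that $\varrho^{\otimes n}\leq(n+1)^{d^2-1}\omega_1$ for every state $\varrho$ \cite{CKR}. Hence
\begin{equation}\label{om1}
d^{-n}P_*\leq(n+1)^{d^2-1}\bra\phi\omega_1\ket\phi .
\end{equation}

\begin{lemma}\label{center}
There is a permutation-invariant state $\omega_2$, commuting with all $W^{\otimes n}$, such that every aligned $\phi$ satisfies $\bra\phi\omega_2\ket\phi\geq w^{-C}n^{(d-1)/2}d^{-n}$.
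\end{lemma}

\begin{proof}
Let $k=\lceil w^7\rceil$ and
\begin{equation}
F(U)=\Bigl(\frac{d+\mathrm{Re}\tr U}{2d}\Bigr)^k,\qquad\Theta=\int_{\mathrm{SU}(d)}F(U)\,U^{\otimes n}\,\dd U .
\end{equation}
The function $F$ is a nonnegative combination of characters. So $\Theta\geq0$, and $\Theta$ has the required invariances. Since $0\leq F\leq1$, Laplace's method at the $d$ central elements gives
\begin{equation}\label{trTheta}
\tr\Theta\leq\int|\tr U|^n\dd U\leq Cd^nn^{-(d^2-1)/2}.
\end{equation}

It remains to bound $\bra\phi\Theta\ket\phi=\int F(U)P(U)\,\dd U$ from below. Consider the set of $U=e^{iK}$ with $K$ traceless and Hermitian and $\norm{K}\leq w^{-3}$. Outside this set, $F\leq e^{-cw}$. Inside it, $e^{-Ck\norm{K}^2}\leq F\leq e^{-ck\norm{K}^2}$, and Haar measure is comparable to Lebesgue measure in $K$.

Let $v(K)$ be the sum over $i$ of the variance of $K$ in $\phi_i$. A third absolute central moment is at most $2\norm{K}$ times the variance, so
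\begin{equation}
P(e^{iK})=\exp\bigl\{i\tr(Km)-\tfrac12v(K)\,[1+O(\norm{K})]\bigr\}.
\end{equation}
Alignment and Eq.~(\ref{mom}) give $\norm{m}\leq Cw^2$. Therefore $|P(e^{iK})-e^{-v/2}|\leq(C/w)e^{-v/4}$ on our set. Integrating over all traceless Hermitian $K$, we obtain
\begin{equation}
\bra\phi\Theta\ket\phi\geq c\int e^{-Ck\norm{K}^2-v/2}\,\dd K-\frac Cw\int e^{-ck\norm{K}^2-v/4}\,\dd K-Ce^{-cw}.
\end{equation}
Both exponents are homogeneous of degree two in $K$. A dilation by a constant therefore shows that the second integral is at most $C$ times the first.

Split $K$ into its off-diagonal part $K_o$ and its diagonal part $K_d$. Then $v(K)\leq2n\norm{K_o}^2+C\tau\norm{K_d}^2$, and $\tau\leq k\leq n$. So the first integrand is at least $c$ when $\norm{K_o}\leq n^{-1/2}$ and $\norm{K_d}\leq k^{-1/2}$. This gives $\bra\phi\Theta\ket\phi\geq cn^{-q/2}k^{-(d-1)/2}$. By Eq.~(\ref{trTheta}), $\omega_2=\Theta/\tr\Theta$ has the stated property.
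\end{proof}

\subsection{The random sum}

Let $p=n^q$. Take independent Haar-random unitaries $W_1,\dots,W_p\in\mathrm U(d)$ and independent uniform signs $\zeta_1,\dots,\zeta_p$, and put
\begin{equation}
\Delta=\sum_{a=1}^p\zeta_a\,W_a^{\otimes n}\,\Xi\,(W_a^\dagger)^{\otimes n}.
\end{equation}

\begin{lemma}\label{random}
There is a realization with the following two properties.

(i) For every $W\in\mathrm U(d)$, at most $Cw^{4q}$ of the $W_a$ lie within distance $w^4/n$ of $W\mathcal N$.

(ii) $\norm{\Delta}_1\geq w^{-C}n^{q/2}$.
\end{lemma}

\begin{proof}
The neighborhood of $W\mathcal N$ of radius $2w^4/n$ has Haar measure at most $C(w^4/n)^q$. A Chernoff bound and a union bound over a $1/n$-net of $\mathrm U(d)$ show that (i) fails with probability at most $n^Ce^{-w}$.

For (ii), fix integers $N_x$ with sum $n$ and $|N_x-n/d|\leq1$. Let $Q$ project onto the span of the basis strings in which each $x$ occurs $N_x$ times. The diagonal entries of $A$ are $e^{i\theta_x}$, so
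\begin{equation}\label{XiQ}
\mathrm{Re}\tr(\Xi Q)=\frac{n!}{d^n\prod_xN_x!}\int\chi(\theta)\cos\Bigl[\sum_x\theta_x(N_x-n/d)\Bigr]\dd\theta\geq cn^{-(d-1)/2}.
\end{equation}
Let $\Pi_\lambda$ project onto the Schur-Weyl sector with Young diagram $\lambda$. The spectrum estimation bound \cite{KW,CM}, combined with Pinsker's inequality, states that
\begin{equation}
\tr(\Pi_\lambda\varrho^{\otimes n})\leq(n+1)^{q/2}\exp\bigl(-\tfrac n2\norm{\lambda/n-\operatorname{spec}\varrho}_1^2\bigr).
\end{equation}
The states $(\openone+V/w^2)/d$ in Eq.~(\ref{Xi}) have all eigenvalue gaps at least $2c_0/w^2$ for some constant $c_0>0$. Let $\Pi$ be the sum of the $\Pi_\lambda$ with $\lambda_x-\lambda_{x+1}\geq c_0n/w^2$ for all $x<d$. Then $\norm{(\openone-\Pi)\Xi}_1\leq n^Ce^{-cn/w^4}$. So the lower bound (\ref{XiQ}) also holds with the projector $Q\Pi$ in place of $Q$.

Put $Q_a=W_a^{\otimes n}Q\Pi(W_a^\dagger)^{\otimes n}$ and $J=\sum_a\zeta_aQ_a$. On a sector retained by $\Pi$, Schur's lemma shows that $\mathbb EQ_a$ is a scalar, namely the multiplicity of the weight $N$ divided by the dimension of the representation $\lambda$ of $\mathrm U(d)$. Counting Gelfand-Tsetlin patterns bounds the multiplicity by $(n+1)^{(d-1)(d-2)/2}$. Weyl's formula bounds the dimension below by $c(n/w^2)^{q/2}$. Thus
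\begin{equation}
\norm{\mathbb EQ_a^2}=\norm{\mathbb EQ_a}\leq\kappa:=Cw^qn^{-(d-1)}.
\end{equation}
The norm of $J$ can be computed on one copy of each irreducible representation, a space of dimension at most $n^C$. The matrix Bernstein inequality \cite{Tropp} gives
\begin{equation}
\Pr(\norm{J}\geq t)\leq2n^C\exp\Bigl(-\frac{t^2/2}{p\kappa+t/3}\Bigr).
\end{equation}
For $t=w\sqrt{p\kappa}\leq p\kappa$, this is at most $2n^Ce^{-w^2/3}$.

Averaging over the signs gives $\mathbb E\,\mathrm{Re}\tr(\Delta J)=p\,\mathrm{Re}\tr(\Xi Q\Pi)\geq cpn^{-(d-1)/2}$. Always $|\tr(\Delta J)|\leq p^2$, so the two exceptional events contribute $o(1)$ to this mean. Hence some realization satisfies (i), $\norm{J}\leq w\sqrt{p\kappa}$ and $\mathrm{Re}\tr(\Delta J)\geq cpn^{-(d-1)/2}$. For it, $\norm{\Delta}_1\geq|\tr(\Delta J)|/\norm{J}\geq w^{-C}\sqrt p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sym}]
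Fix the realization from Lemma~\ref{random} and a product vector $\phi$. By Lemma~\ref{rigid} and property (i), at most $Cw^{4q}$ of the vectors $(W_a^\dagger)^{\otimes n}\phi$ are aligned. We bound the corresponding terms of $\Delta$ by Lemmas~\ref{detect} and \ref{center}. We bound the others by Lemma~\ref{detect} and Eq.~(\ref{om1}), noting that $P_*$ is unchanged by a common rotation of the sites. The result is
\begin{equation}
|\bra\phi\Delta\ket\phi|\leq w^Cn^{-(d-1)/2}\bra\phi\omega_2\ket\phi+C_jw^{-j}n^C\bra\phi\omega_1\ket\phi .
\end{equation}
Choose $j$ large in terms of $d$ and $\eta$. Then $w^{-C}n^{(d-1)/2}\Delta$ and $(\omega_1+\omega_2)/2$ form a hiding pair. By (ii), $h(S_n)\geq w^{-C}n^{(q+d-1)/2}=w^{-C}n^{(d^2-1)/2}$.
\end{proof}

\section{IV. Proof of Theorem 2}

If every class has more than $d^2$ sites, then Eq.~(\ref{D}) gives $D\leq Z^{d^2-1}$, and the upper bound follows from Eq.~(\ref{var}). The group $G$ permutes its exchange classes. If they are large enough, Lemma~\ref{elem}(a) and Proposition~\ref{sym} give
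\begin{equation}
h(G)^2\geq\prod_Bh(S_{|B|})^2\geq Z^{d^2-1-\eta/2}\geq2^{12}Z^{d^2-1-\eta}.
\end{equation}
Lemma~\ref{fisher} completes the proof. \hfill$\square$

\section{V. Transitive groups}

From now on we take $d=2$, which suffices for the lower bound in Theorem~\ref{thm1}. We write $f(G)=\ln h(G)$, and all constants are absolute. A permutation group is \emph{giant} if it contains the alternating group of its domain. Besides textbook facts \cite{DM}, we use two results.

\emph{Mar\'oti's bound} \cite{Maroti}. A primitive group of degree $m$ that is not giant has order less than $50m^{\sqrt m}$.

\emph{Scott's lemma} \cite{Scott}. Suppose that a subgroup of a finite product of finite nonabelian simple groups projects onto every factor. Then the factors can be partitioned into \emph{strips} so that the subgroup is a direct product of simple groups, one for each strip. Each of these projects isomorphically onto the factors in its strip and trivially onto the others.

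Chains of blocks and linked alternating groups are standard tools in the study of bases of permutation groups; see, e.g., Ref.~\cite{DHM}.

Fix $k_0\geq7$ so large that $50k^{\sqrt k}\leq e^{k/10}$ and $k+1\leq e^{k/10}$ for all $k\geq k_0$, and $50m^{\sqrt m}\leq e^{k_0m/10}$ for all $m\geq1$. For $G\leq S_n$ with $n\geq2$ we have
\begin{align}
f(G)&\geq c\ln(1+n)&&\text{always},\label{F1}\\
f(G)&\geq n/30&&\text{if }|G|\leq e^{n/10},\label{F2}\\
f(G)&\geq n/30&&\text{if $G\leq S_r\times S_k$ acts on an $r\times k$ array, with $r\geq2$ and $k\geq k_0$}.\label{F3}
\end{align}
Equation~(\ref{F1}) follows from Proposition~\ref{sym} for large $n$ and from Lemma~\ref{elem}(b) for the remaining $n$. Since $\frac13\ln\frac32-\frac1{10}>\frac1{30}$, the other two follow from Lemma~\ref{elem}(c) once we find a set of at least $n/3$ disjoint pairs with at most $e^{n/10}$ images. For Eq.~(\ref{F2}), any $\lfloor n/2\rfloor$ pairs will do. For Eq.~(\ref{F3}), arrange the array in $a=\min(r,k)$ rows of length $b=\max(r,k)$. Pair up the rows, leaving out at most one, and pair the sites in each column accordingly. This gives $b\lfloor a/2\rfloor\geq n/3$ pairs with at most $a!\leq b^a\leq e^{ab/10}$ images.

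\begin{lemma}\label{strips}
Let $G$ permute a family of disjoint sets, each of size at least $k_0$. Suppose that a normal subgroup $K$ of $G$ maps each of these sets to itself, is giant on each, and fixes all other sites. Then the sets $B$ with $\Alt(B)\not\leq G$ contain at most $30f(G)$ sites in total.
\end{lemma}

\begin{proof}
The commutator subgroup $K'$ lies in $\prod_B\Alt(B)$ and projects onto every factor, so Scott's lemma applies. If a strip consists of one set $B$, then $\Alt(B)\leq G$. Consider a strip of $r\geq2$ sets, necessarily of a common size $k$. Every automorphism of $A_k$ is induced by $S_k$, since $k\geq7$. We can therefore arrange the strip as an $r\times k$ array on which its simple factor acts by permuting whole columns.

The group $G$ permutes the simple factors of $K'$, and hence the strips. An element that preserves a strip normalizes its factor. It thus permutes the rows, which are the orbits of the factor. It also permutes the columns, which are the classes of sites having the same stabilizer in the factor. So the group induced on the strip lies in $S_r\times S_k$. Now apply Eq.~(\ref{F3}) and Lemma~\ref{elem}(a).
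\end{proof}

Call a transitive group $G$ \emph{saturated} if it preserves a partition into blocks of size at least $k_0$ such that $A=\prod_B\Alt(B)\leq G$. A single block is allowed. In this case
\begin{equation}\label{socle}
\text{$A$ is normal, has trivial centralizer, and lies in every nontrivial normal subgroup of $G$.}
\end{equation}
Indeed, a permutation centralizing $A$ preserves each block and centralizes its alternating group, so it is trivial. A nontrivial normal subgroup therefore meets $A$ nontrivially. It contains one simple factor of $A$, and by transitivity it contains them all.

\begin{lemma}\label{trans}
If $G$ is transitive on $n\geq2$ sites and is not saturated, then $f(G)\geq cn$.
\end{lemma}

\begin{proof}
Choose an unrefinable chain of blocks $\Sigma_0\subset\Sigma_1\subset\dots\subset\Sigma_l$, from a single site to the set of all sites. The translates of $\Sigma_j$ form an invariant partition. By Lemma~\ref{elem}(a), it suffices to find one $j$ with $f(G^{\Sigma_j})\geq c|\Sigma_j|$.

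Put $B=\Sigma_1$ and $k=|B|$, so that $G^B$ is primitive. If $k<k_0$, then $j=1$ works by Lemma~\ref{elem}(b). If $k\geq k_0$ and $G^B$ is not giant, then $j=1$ works by Mar\'oti's bound and Eq.~(\ref{F2}). Assume therefore that $k\geq k_0$ and that $G^B$ is giant. Call the translates of $B$ cells. Let $j\geq2$ be the first index for which $H=G^{\Sigma_j}$ is not saturated with respect to the cells. It exists by hypothesis. By transitivity, $H$ contains the alternating group of no cell.

Let $K$ be the kernel of the action of $H$ on the cells in $\Sigma_j$. The group $K^B$ is normal in $G^B$, so it is giant or trivial. If it is giant, Lemma~\ref{strips} gives $f(H)\geq|\Sigma_j|/30$, and we are done. Otherwise $K=1$ by transitivity. We show that $H$ is then small.

The group $H$ acts primitively on the translates $C_1,\dots,C_m$ of $\Sigma_{j-1}$ in $\Sigma_j$. We claim that this action is faithful. If not, its kernel contains a minimal normal subgroup $T$ of $H$, which is a direct product of isomorphic simple groups. Each $T^{C_i}$ is a nontrivial normal subgroup of the saturated group $H^{C_i}$. By Eq.~(\ref{socle}), it contains the product $A_i$ of the alternating groups of the cells in $C_i$. Thus $T^{C_i}$ is a direct product of nonabelian simple groups, and its normal subgroup $A_i$ is a direct factor. The complementary factor centralizes $A_i$ and is trivial. So $T^{C_i}=A_i$ for all $i$, and $T$ preserves every cell. This contradicts $K=1$ and proves the claim.

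Hence $H$ is isomorphic to a primitive group of degree $m$, and $|\Sigma_j|\geq mk$. If that group is not giant, Mar\'oti's bound gives $|H|\leq e^{k_0m/10}\leq e^{|\Sigma_j|/10}$. If it is giant, the stabilizer of $C_1$ is $A_{m-1}$ or $S_{m-1}$. This stabilizer maps onto $H^{C_1}$, which has the alternating group of degree $k$ as a composition factor. Thus $m=k+1$ and $|H|\leq(k+1)^m\leq e^{|\Sigma_j|/10}$. In both cases Eq.~(\ref{F2}) applies to $H$.
\end{proof}

\section{VI. Proof of Theorem 1}

It remains to treat groups with several orbits. The difficulty is that $G$ may be saturated on an orbit whose blocks can be rearranged only by moving other orbits as well. The next lemma lets us count such sites. For a finite group $H$, let $\alpha(H)$ be the sum of $k$ over its composition factors $A_k$ with $k\geq7$, counted with multiplicity.

\begin{lemma}\label{alpha}
A permutation group $H$ of degree $m$ with $o$ orbits satisfies $\alpha(H)\leq C(m-o)$.
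\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=1$ being trivial. Note that $\alpha(H)=\alpha(N)+\alpha(H/N)$ for every normal subgroup $N$. If $H$ is intransitive, split the domain into two invariant sets. The kernel on the first set acts faithfully on the second, and has at least as many orbits there as $H$. Adding the two inductive bounds proves the claim. If $H$ is transitive with $b$ blocks, where $1<b<m$, the kernel on the blocks has at least $b$ orbits. The intransitive case and induction give $\alpha(H)\leq C(m-b)+C(b-1)$. If $H$ is giant, then $\alpha(H)\leq m$. For the other primitive groups, $k\leq\ln|A_k|$ for $k\geq7$, so Mar\'oti's bound gives $\alpha(H)\leq\ln|H|\leq C(m-1)$.
\end{proof}

Let $G\leq S_n$ be arbitrary, with $n\geq2$. We prove in three steps that $\ln Z(G)\leq Cf(G)$.

\textit{First, we use the orbits separately.} Call an orbit $O$ saturated if $G^O$ is saturated, and fix a corresponding partition of $O$ into blocks. Let $n_0$ be the number of sites outside the saturated orbits, and put
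\begin{equation}
u=n_0+\sum_{\text{blocks }B}\ln(1+|B|).
\end{equation}
Apply Lemma~\ref{elem}(a) to the family consisting of the blocks, the unsaturated orbits of size at least two, and the set of all fixed sites. We bound the three kinds of members by Eq.~(\ref{F1}), Lemma~\ref{trans} and Eq.~(\ref{F2}), respectively, omitting the last if there are fewer than two fixed sites. This gives $f(G)\geq c(u-1)$. Since $f(G)\geq\ln(3/2)$,
\begin{equation}\label{u}
u\leq Cf(G).
\end{equation}

\textit{Second, we show that the blocks with $\Alt(B)\not\leq G$ contain at most $Cf(G)$ sites.} Let $G$ act on the set whose elements are the blocks and the $n_0$ other sites. This set has at most $u$ elements. Let $K$ be the kernel of the action. For each block, $K^B$ is normal in $G^B$ and is therefore giant or trivial. Lemma~\ref{strips} takes care of the blocks on which $K$ is giant. The other blocks make up the saturated orbits $O$ on which $K$ acts trivially. For each such orbit, let $N_O\supseteq K$ be the kernel of the action of $G$ on $O$.

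Suppose that two or more of these orbits have the same kernel $N$, and let $\Omega$ be the union of all those with this kernel. The group $G^\Omega=G/N$ is faithful on each of its orbits, so it contains the alternating group of no block. By Eq.~(\ref{socle}) it has a unique minimal normal subgroup, which preserves every block in $\Omega$ and is giant on it. Lemma~\ref{strips} gives $|\Omega|\leq30f(G^\Omega)$. By Lemma~\ref{elem}(a), all such sets $\Omega$ together contain at most $30f(G)$ sites.

The orbits that remain have pairwise distinct kernels. For each of them, $\prod_{B\subseteq O}\Alt(B)$ is a minimal normal subgroup of $G/N_O$, and hence a chief factor of $G/K$. By Eq.~(\ref{socle}), the centralizer of this factor in $G$ is exactly $N_O$. These chief factors are therefore pairwise nonisomorphic as groups with a $G$-action. By the Jordan-H\"older theorem, they occupy different positions in a chief series of $G/K$. The factor belonging to $O$ contributes $|O|$ to $\alpha(G/K)$. Lemma~\ref{alpha} and Eq.~(\ref{u}) now give
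\begin{equation}
\sum_O|O|\leq\alpha(G/K)\leq Cu\leq Cf(G),
\end{equation}
where the sum is over the remaining orbits. This completes the second step.

\textit{Third, we compare with the exchange classes.} Partition the sites into the blocks with $\Alt(B)\leq G$ and single sites. This partition refines the exchange classes. Refinement can only increase $\prod_B(1+|B|)$, so the first two steps give
\begin{equation}
\ln Z(G)\leq u+Cf(G)\leq Cf(G).
\end{equation}
Thus $h(G)^2\geq Z(G)^\gamma$ for an absolute constant $\gamma>0$, first for qubits and hence for every $d\geq2$. Lemma~\ref{fisher} gives the lower bound in Theorem~\ref{thm1}. The upper bound was proved in the main text. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{ZT} D.-J. Zhang and D. M. Tong, Inferring physical properties of symmetric states from the fewest copies, arXiv:2301.10982.
\bibitem{Tsang} M. Tsang, Operational meanings of a generalized conditional expectation in quantum metrology, arXiv:2212.13162.
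\bibitem{TDL} B. M. Terhal, D. P. DiVincenzo, and D. W. Leung, Hiding bits in Bell states, Phys. Rev. Lett. \textbf{86}, 5807 (2001).
\bibitem{MWW} W. Matthews, S. Wehner, and A. Winter, Distinguishability of quantum states under restricted families of measurements with an application to quantum data hiding, arXiv:0810.2327.
\bibitem{LW} C. Lancien and A. Winter, Distinguishing multi-partite states by local measurements, arXiv:1206.2884.
\bibitem{EW} T. Eggeling and R. F. Werner, Hiding classical data in multipartite quantum states, Phys. Rev. Lett. \textbf{89}, 097905 (2002).
\bibitem{Harrow} A. W. Harrow, Approximate orthogonality of permutation operators, with application to quantum information, arXiv:2309.00715.
\bibitem{ABL} O. Akresh, J. Beckey, and F. Leditzky, Tight universal bounds on quantum data hiding with multipartite Werner states, arXiv:2609.40332.
\bibitem{Bagan} E. Bagan, J. Calsamiglia, R. Demkowicz-Dobrza\'nski, and R. Mu\~noz-Tapia, How to hide a secret direction, arXiv:quant-ph/0606165.
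\bibitem{Toth} G. T\'oth \textit{et al.}, Permutationally invariant quantum tomography, Phys. Rev. Lett. \textbf{105}, 250403 (2010).
\bibitem{SL} F. Sauvage and M. Larocca, Classical shadows with symmetries, arXiv:2408.05279.
\bibitem{West} M. West \textit{et al.}, Classical shadows with arbitrary group representations, arXiv:2604.01429.
\bibitem{Yoshida} S. Yoshida, K. Okigami, P. M. Posta, and D. Grinko, Optimal learning of covariant quantum states and channels, arXiv:2609.39280.
\bibitem{DM} J. D. Dixon and B. Mortimer, \textit{Permutation Groups} (Springer, New York, 1996).
\bibitem{Cassinelli} G. Cassinelli, G. M. D'Ariano, E. De Vito, and A. Levrero, Group theoretical quantum tomography, J. Math. Phys. \textbf{41}, 7940 (2000).
\bibitem{GN} R. B. Griffiths and C.-S. Niu, Semiclassical Fourier transform for quantum computation, Phys. Rev. Lett. \textbf{76}, 3228 (1996).
\bibitem{Maroti} A. Mar\'oti, On the orders of primitive groups, J. Algebra \textbf{258}, 631 (2002).
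\bibitem{BenDavid} S. Ben-David, A. M. Childs, A. Gily\'en, W. Kretschmer, S. Podder, and D. Wang, Symmetries, graph properties, and quantum speedups, arXiv:2006.12760.
\bibitem{GM} R. D. Gill and S. Massar, State estimation for large ensembles, Phys. Rev. A \textbf{61}, 042312 (2000).
\bibitem{CKR} M. Christandl, R. K\"onig, and R. Renner, Postselection technique for quantum channels with applications to quantum cryptography, Phys. Rev. Lett. \textbf{102}, 020504 (2009).
\bibitem{KW} M. Keyl and R. F. Werner, Estimating the spectrum of a density operator, Phys. Rev. A \textbf{64}, 052311 (2001).
\bibitem{CM} M. Christandl and G. Mitchison, The spectra of quantum states and the Kronecker coefficients of the symmetric group, Commun. Math. Phys. \textbf{261}, 789 (2006).
\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. \textbf{12}, 389 (2012).
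\bibitem{Scott} L. L. Scott, Representations in characteristic $p$, Proc. Sympos. Pure Math. \textbf{37}, 319 (1980).
\bibitem{DHM} H. Duyan, Z. Halasi, and A. Mar\'oti, A proof of Pyber's base size conjecture, Adv. Math. \textbf{331}, 720 (2018).
\end{thebibliography}

\end{document}
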